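# The Price of Threshold Policies in Remote Estimation Over Use-Dependent Packet-Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar plant $X_{n+1}=aX_n+W_n$ with Gaussian noise, estimated remotely over a packet-drop channel. The drop probability is set by a finite state machine driven by the transmission decisions, and the estimator sees failed attempts. A threshold policy stays silent on an interval, which may depend on past channel outputs, and attempts a transmission outside it. We compare these policies with the unrestricted optimum for the mean squared error over $N$ steps. For every $a\ne0$ they can fail to be optimal. For $|a|\le1$ they are within an absolute constant factor of the optimum, for every channel and horizon. For $|a|>1$ the worst-case factor over channels grows polynomially in $N$, and it is $N^{2+o(1)}$ when $|a|>2$. If attempts may also be made inside the interval, then every policy can be imitated, using shared randomness, with exactly the same law of attempts and deliveries. The error grows by at most a polynomial in the time since the last delivery.

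## 1. Introduction

A sensor that transmits now may degrade its own channel later, for example by draining a battery or overloading a human operator. Ward and Martins (2016) modeled this effect by *use-dependent packet-drop channels*, in which a finite state machine (FSM) converts past transmission decisions into the current drop probability.

In their model the estimator can tell a dropped packet from silence, so the decisions themselves carry information. They proved that threshold policies, possibly asymmetric, are optimal for a white process ($a=0$). For a plant with memory they considered only symmetric policies, which cannot use the decisions to move the estimate. This leaves open how threshold policies compare with the true optimum when $a\neq0$. We show that the answer depends on the stability of the plant.

### 1.1 Outline of the main results

Thresholds in this paper may depend on everything the estimator has seen. Even so, for every $a\ne0$ there is a channel on which no threshold policy is optimal (Proposition 2). The three main results measure the loss.

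In the first result, $|a|\le1$. Threshold policies lose at most an absolute constant factor, whatever the FSM, the drop probabilities and the horizon (Theorem 3).

In the second result, $|a|>1$. The factor lost is always $O(N^2\log N)$. On suitable channels, which depend on $N$, it is at least of order $N^{2/5}/\log N$, and at least of order $N^2/\log^3N$ if $|a|>2$ (Theorem 4).

In the third result, the roles of the interval and its complement may be exchanged. Such policies, with shared randomness, reproduce exactly the way any given policy uses the channel. The factor lost is polynomial in the time since the last delivery (Theorem 5). For $|a|>1$ and drop probabilities at most $\bar p<1/a^2$, this gives a polylogarithmic factor, up to an additive term (Corollary 6).

The constants are very large, and we do not optimize them. Section 2 formulates the problem, Section 3 contains the results, and Section 4 discusses two applications. The Appendix treats log-concave functions.

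### 1.2 Related Literature

Hajek et al. (2008), Lipsa and Martins (2011), Nayyar et al. (2013) and Chakravorty and Mahajan (2020) use majorization to prove that symmetric policies are optimal. In those models the receiver never sees a failed attempt. Vasconcelos and Martins (2013) treat a one-step problem with visible failures, and their theorem underlies the case $a=0$. Jog et al. (2019) survey use-dependent components.

When every packet is dropped, our problem is one-bit zero-delay coding. Linder and Yüksel (2014) study zero-delay coding with convex cells. They conjecture, based on Antos (2012), that this restriction loses optimality. Our upper bounds limit that loss for one-bit coding of a scalar Gauss–Markov source.

We borrow three ideas. Cube-root companding is due to Panter and Dite (1951). Nair and Evans (2004) control the mean squared error through a larger functional that contracts under quantization. Khina et al. (2017) use the fact that interval quantizers keep posteriors log-concave. The additional difficulty here is that the FSM can penalize small changes in the probabilities of the decisions.

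## 2. Problem Formulation

### 2.1 Notation

We write $X^n=(X_1,\dots,X_n)$. The standard Gaussian density is $\varphi$, and $|\mathbb A|$ is the Lebesgue measure of a set $\mathbb A$. The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For $f\ge0$, let $\ell(f)=\int f^{1/3}$.

### 2.2 Problem Formulation

The plant is $X_{n+1}=aX_n+W_n$, where $X_0$ is known and the $W_n$ are independent $\mathcal N(0,\sigma^2)$. All costs scale with $\sigma^2$, so we set $\sigma=1$.

The decision $R_n$ is $1$ for an attempt and $0$ for silence. A *channel* is an FSM $Q_{n+1}=\mathcal M^s(Q_n,R_n)$ with known initial state and drop probability $P_n=\mathcal M^o(Q_n)\in[0,1]$. Let $C_n=\mathbf 1\{U_n>P_n\}$, where the $U_n$ are independent uniform variables on $[0,1]$, independent of the plant. A *delivery* occurs when $L_n=R_nC_n$ equals $1$. The output $V_n$ is then $X_n$, and otherwise it is an erasure symbol.

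A policy chooses $R_n=\mathcal U_n(X^n,C^{n-1})$. The estimate is $\hat X_n=E[X_n\mid V^n,R^n]$.

**Problem 1.** For finite $N$, minimize
$$J(\mathcal U)=\sum_{n=1}^NE[(X_n-\hat X_n)^2].$$
The infimum over all policies is denoted by $J^*$.

## 3. Structural results

### 3.1 Definitions

**Definition 1.** A *threshold policy* is silent exactly when $X_n$ lies in an interval determined by $(V^{n-1},R^{n-1})$. The interval may be empty or unbounded. An *interval policy* may also use the complement of such an interval as its silent set. The infima of $J$ over these classes are $J_T$ and $J_I$, so $J^*\le J_I\le J_T$.

**Remark 1.** This orientation follows the introduction and figures of Ward and Martins, although their displayed definition reverses it. Their thresholds apply to the error and depend only on $(n,Q_n)$. Our negative results cover that smaller class, while our positive results use the dependence on history.

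**Definition 2.** The *record* is $H_n=(R^n,L^n)$. The *age* $A_n$ is $n$ minus the time of the last delivery up to $n$, with time $0$ counted as a delivery. For a given policy, let
$$\theta_n(r)=P(R_n=r\mid H_{n-1}),\qquad \theta_n=\theta_n(R_n),\qquad v_j=\sum_{i=0}^{j-1}a^{2i},$$
$$D_n=\max_{n-A_n<k\le n}\ v_{n-k+1}\prod_{t=k}^n\theta_t^2,$$
with $D_n=0$ if $A_n=0$.

**Lemma 1.** For any policy and any estimator, $E[(X_n-\hat X_n)^2\mid H_n]\ge D_n/2$.

*Proof.* Fix a record $h$ of positive probability with no delivery at times $k,\dots,n$. Let $\pi$ be the probability of its first $k-1$ steps, multiplied by the drop probabilities of its later attempts. Then $P(H_n=h)=\pi\prod_{t=k}^n\theta_t$.

On $\{H_n=h\}$ the estimate is determined by events up to time $k-1$. Given those events, $X_n$ is Gaussian with variance $v=v_{n-k+1}$ and is independent of $U_k,\dots,U_n$. Hence
$$P(H_n=h,\ |X_n-\hat X_n|\le r)\le 2r\pi\varphi(0)/\sqrt v.$$
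Conditionally on $h$, the probability is therefore at most $r/r_0$, where $r_0=\sqrt v\prod\theta_t/(2\varphi(0))$. The conditional second moment is at least
$$\int_0^{r_0}2r(1-r/r_0)\,dr=r_0^2/3\ge \tfrac12v\prod\theta_t^2.\qquad∎$$

Taking $k=n$ in the definition of $D_n$ gives
$$E[D_n\mid H_{n-1}]\ge w_n:=\theta_n(0)^3+P_n\theta_n(1)^3.\tag{1}$$

Let $\Gamma_M(p)$ be the optimal cost of $M$ steps with constant drop probability $p$. Then
$$\Gamma_M(p)\ge pM/8,\qquad \Gamma_M(1)\ge \tfrac12a^{2M-2}4^{-M}.\tag{2}$$
The first bound follows from $w_n\ge p/4$. For the second, take $k=1$ and note that the cubed probabilities of $2^M$ records sum to at least $4^{-M}$. A policy that meets $M$ such steps within a longer problem pays at least $\Gamma_M(p)$ for them, conditionally on the entire past.

**Remark 2.** The policies constructed for our upper bounds apply their intervals to $X_n-a^{n-s}X_s$, where $s$ is the last delivery before $n$. Densities always refer to this variable.

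Some of these policies use random numbers shared with the estimator. After each decision we declare which numbers are *retained*. Later rules use only fresh numbers and the information $\mathcal G_n$, consisting of the record and the retained numbers. The other numbers can thus be averaged out of the posterior.

The cost is at most the sum of the expected conditional variances given $\mathcal G_n$. Some fixed value of the shared numbers does at least as well as their average. Bounds obtained this way therefore apply to $J_T$ and $J_I$.

### 3.2 Threshold policies are within a constant factor when $|a|\le1$

We first show that exact optimality does not extend beyond $a=0$.

**Proposition 2.** For every $a\neq0$ there are a channel and a horizon for which no threshold policy is optimal.

*Proof.* Take $M>8(1+a^2)$, $N=M+2$ and $P_1=1$. The later drop probabilities depend only on $R_1$. They are $(0,1,\dots,1)$ if $R_1=0$, and $(1,0,\dots,0)$ if $R_1=1$.

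A policy that is always silent at time $1$ costs at least $1+\Gamma_M(1)>2+a^2$. Attempting at every step costs $2+a^2$, so such a policy is not optimal.

Any other threshold policy attempts on a half-line of values of $X_1$. After an attempt, $\hat X_1$ is a constant and $\hat X_2$ takes at most two values. The conditional cost given $X_1=x$ is thus at least $(1+a^2)x^2-O(|x|+1)$.

Move a distant part of this half-line into the silent set. Keep the old estimates at time $1$ and on the attempt branch, using $\hat X_1=0$ for silence if it had probability zero. After silence, deliver $X_2$ and continue $\epsilon$-optimally. The moved points now cost $x^2+O(|x|+1)$, which saves a positive amount, uniformly in $\epsilon\le1$. The other points cost at most $\epsilon$ more in total. For small $\epsilon$ this is a strict improvement. ∎

**Theorem 3.** There is an absolute constant $K$ such that $J_T\le KJ^*$ for every $|a|\le1$, every channel and every $N$. Moreover, for each policy $\mathcal U$, some threshold policy with shared randomness has the same law of the record and cost at most $KJ(\mathcal U)$.

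*Proof.* Take $\theta_n$ and $D_n$ from $\mathcal U$. We construct a policy with $P(R_n=r\mid\mathcal G_{n-1})=\theta_n(r)$ and log-concave posteriors. Let $S$ be the posterior variance just before decision $n$. For a small absolute constant $\gamma$, call the step *fast* if $\theta_n(0)\le\gamma$ and $P_n\le\gamma$, and *slow* otherwise.

*Slow steps.* With probability $2\min_r\theta_n(r)$, split at the median and let a fair coin choose the silent half. Otherwise take the likelier action. Retain these choices.

If the density has maximum $m$, the mean of each half is at least $1/(4m)$ from the median. By Lemma 7, the variances of the halves average at most $S-1/(16m^2)\le(1-c_1)S$, with $0<c_1<1$. Given $R_n$, a split took place with probability at least $1-\theta_n$. The expected new variance is therefore at most $(1-c_1(1-\theta_n))S$.

*Fast steps.* Be silent on a random window of coverage $\theta_n(0)$, as in Definition 3 of the Appendix. Given silence, Lemma 7 bounds the expected new variance by $K_1\theta_n(0)^2S$. Given a dropped attempt, the posterior is unchanged. Fix $\gamma\le1/4$ with $K_1\gamma^2\le1$.

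Given $H_{n-1}$, the pair $(R_n,L_n)$ is independent of $\mathcal G_{n-1}$. The mean squared error given $H_n$ is thus at most $y_n$, where $y_0=0$ and
$$y_n=\lambda_n(a^2y_{n-1}+1),\qquad
\lambda_n=\begin{cases}0&\text{delivery},\\ 1-c_1(1-\theta_n)&\text{slow, no delivery},\\ K_1\theta_n^2&\text{fast, silent},\\ 1&\text{fast, dropped}.\end{cases}$$
By Lemma 1, it remains to prove $\sum Ey_n\le K\sum ED_n$.

*Breaks.* Time $0$ is a *break*. A later time $n$ is a break if the step is fast, if a delivery occurs, or if the product of $a^2\theta_t$ since the previous break falls below $1/2$. Let $B_n$ be the time since the last break, so that $B_n=0$ at breaks. Let $u_n$ be the value of $y$ at the last break before $n$. Then
$$D_n\ge B_n/4,\qquad y_n\le u_n+B_n\ \text{ if $n$ is not a break}.\tag{3}$$

Consider a slow break without delivery. Since the previous break, the terms $(1-a^2)+(1-\theta_t)$ have summed to more than $1/2$. The corresponding product of $a^2\lambda_t$ is therefore at most $\rho=e^{-c_1/2}$. As $\rho>1/2$, every slow break satisfies
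$$y_n\le\rho\,(u_n+2B_{n-1}+2).$$
Slow steps also have $w_n\ge\gamma^3$.

At a fast step, $y_n\le\lambda_n(u_n+B_{n-1}+1)$. Here $\lambda_n\le1$ and $E[\lambda_n\mid H_{n-1}]\le\min(1/2,Kw_n)$. Whether a step is fast is determined by $H_{n-1}$.

For $q=1,2$, let $\Sigma_q$ be the expected sum of $y_n^q$ over breaks. The two cases give
$$\Sigma_q\le E\sum_{\text{breaks}}\min(\rho,Kw_n)(u_n+2B_{n-1}+2)^q\le\sqrt\rho\,\Sigma_q+K\,E\sum_{\text{breaks}}(B_{n-1}^2+w_n).$$
The last step uses $(u+x)^q\le\rho^{-1/2}u^q+Kx^2$ for $x\ge2$. Since $\sum_{\text{breaks}}B_{n-1}^2\le2\sum_nB_n$, (1) and (3) yield $\Sigma_q\le K\sum ED_n$.

Finally, a run of $j$ non-breaks after a break of value $u$ contributes at most $ju+\sum B_n\le u^2/2+2\sum B_n$, with sums over the run. Hence
$$\sum Ey_n\le\Sigma_1+\Sigma_2/2+2\sum EB_n\le K\sum ED_n.\qquad∎$$

### 3.3 The price of threshold policies is polynomial when $|a|>1$

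**Theorem 4.** Let $|a|>1$.

(a) For every channel and every $N\ge2$, $J_T\le KN^2(\log N)J^*$, with $K$ absolute. Half-line rules suffice.

(b) For every $p\in(0,1]$ and all large $N$, there is a channel with drop probabilities in $\{0,p\}$ such that
$$J_T\ge c(a,p)\frac{N^{2/5}}{\log N}(J^*+1).$$

(c) If $|a|>2$, then for all large $N$ there is a channel such that
$$J_T\ge c(a)\frac{N^2}{\log^3N}(J^*+1).$$

*Proof of (a).* Put $\eta=1/(2N\sqrt{\log N})$. For a log-concave $f$ and $u>0$, define
$$Z_u(f)=\int\big[f+\min(u,u^{2/3}f^{1/3})\big]=\int f+u\int_0^1|\{f>us^3\}|\,ds.$$
For a point mass, let $Z_u$ be its mass. The functional is additive over disjoint restrictions, increasing in $u$, and homogeneous of degree one in $(f,u)$. Also $\ell(f)\le u^{-2/3}Z_u(f)$.

We first bound the effect of noise. With $\rho=1+K/N$,
$$Z_u(f)\le z\ \text{ and }\ u\le\eta z\quad\Longrightarrow\quad Z_u(f*\varphi)\le\rho z.\tag{4}$$
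To see this, let $r_s=\sqrt{2\log(z/(\eta us^3))}$. At distance more than $r_s$ from the interval $\{f>(1-\eta)us^3\}$, or from the point mass,
$$f*\varphi\le(1-\eta)us^3+z\varphi(r_s)\le us^3.$$
Integrating the resulting bound on level sets gives
$$Z_u(f*\varphi)\le(1-\eta)^{-1/3}z+2u\int_0^1r_s\,ds\le\big(1+K\eta\sqrt{\log(1/\eta)}\big)z,$$
which proves (4).

Now fix $\mathcal U$, and let $\pi(h)$ be its probability of the record $h$. Set $d_n=1$ if time $n-1$ is a delivery, and $d_n=\max(1,|a|\theta_{n-1}d_{n-1})$ otherwise. Then $\theta_n^2d_n^2\le D_n$ when $L_n=0$.

Let $f$ be the new policy's unnormalized density before decision $n$, on the event $H_{n-1}=h$. We maintain
$$Z_u(f)\le\rho^n\pi(h),\qquad u=\eta\pi(h)/d_n.\tag{5}$$
This holds for $n=1$ by (4). At time $n$, cut the line so that the silent and attempting sides receive the fractions $\theta_n(0)$ and $\theta_n(1)$ of $Z_u(f)$.

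Suppose $h'$ extends $h$ without a delivery. By homogeneity, its density $f'$ satisfies $Z_{u'}(f')\le\rho^n\pi(h')$ with $u'=\eta\pi(h')/(\theta_nd_n)$. By Lemma 7, it contributes to the cost at most
$$K\ell(f')^3\le K\rho^{3n}\eta^{-2}\pi(h')D_n.$$
Multiplying the variable by $a$ and dividing $u'$ by $|a|$ preserves $Z$. Lowering the level to $\eta\pi(h')/d_{n+1}$ and applying (4) restores (5).

After a delivery we have a point mass of at most $\rho^n\pi(h')$, and (4) again restores (5). Since $\rho^{3N}\le K$, summing the costs and applying Lemma 1 proves (a). ∎

*Proof of (b) and (c).* Constants here may depend on $a$ and $p$. For large $T$, let $k$ and $j$ be the least integers with $v_k\ge T^2$ and $a^{2j}\ge T^3$. Choose $M$ with $\Gamma_M(p)\ge T^5$.

*The channel.* It starts with $T$ rounds. Each round has $k-1$ waiting steps, one decision step, and one reset step. The transitions are as follows.

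- An attempt at a decision step leads to an *exit* phase of $j$ waiting steps.
- An attempt at any waiting step, or the completion of all $T$ rounds, leads to a *penalty* phase of $M$ steps.
- Once the exit or penalty phase is completed, the drop probability is $0$ forever.

Reset steps have drop probability $0$. Waiting, decision and penalty steps have drop probability $p$. Let $N\ge T(k+1)+j+M$.

*A good policy.* Stay silent at waiting steps, and attempt whenever the drop probability is $0$. At the decision step of round $i$, the prediction error is $\mathcal N(0,v_k)$. Attempt when it lies in the *central* interval of probability $3/m$, where $m=T-i+3$. This probability is $1$ in round $T$, so the penalty never occurs.

Round $i$ is reached with probability at most $(m/T)^3$. The second moment of the error on the central interval is at most $Km^{-3}v_k$. The mean squared prediction error at the exit attempt is therefore at most $Kv_k/T^2\le K$. Prediction alone then costs at most $Ka^{2j}$ in the exit phase and $KTv_k$ in the rounds. Thus
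$$J^*+1\le KT^3.\tag{6}$$

*Threshold policies.* If the penalty has probability above $p/4$, the cost is at least $pT^5/4$. Otherwise, let $\mathbb A$ be the event that an exit attempt is made, is dropped, and is followed by $j$ silent steps. Then $P(\mathbb A)\ge3p/4-p/4=p/2$.

Condition on the entire past at the start of round $i$. This fixes the interval $\mathbb S_i$ that would be used at the decision step after $k-1$ silent steps. It also fixes the estimate at the end of the exit phase, should $\mathbb A$ occur from this round.

The state $X'$ at the decision time is Gaussian with variance $v_k$. Let $q_i$ be the conditional probability that $X'\notin\mathbb S_i$, with $q_i=0$ if the round is not reached. When $X'\notin\mathbb S_i$, no further round is reached. Hence $\sum_iEq_i\le1$.

Every point outside $\mathbb S_i$ is the endpoint of a half-line outside $\mathbb S_i$. Put $s=\sqrt{2\log T}$, and recall that $\varphi(z)\le(z+1)\int_z^\infty\varphi$ for $z\ge0$. Treating $z\le s$ and $z>s$ separately, we find that the density of $X'$ outside $\mathbb S_i$ is at most
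$$\big((s+1)q_i+1/T\big)/\sqrt{v_k}.$$

The error at the end of the exit phase is $a^jX'$, plus independent noise, minus the fixed estimate. Summing over rounds gives
$$P(\mathbb A,\ |\text{error}|\le r|a|^j)\le2r(s+2)/\sqrt{v_k}.$$
For $r=p\sqrt{v_k}/(8(s+2))$ the right side is $p/4$, so the cost is at least $(p/4)r^2a^{2j}$. In both cases,
$$J_T\ge cT^5/\log T.\tag{7}$$

By (2), $M=\lceil8T^5/p\rceil$ always suffices, so $T$ can be taken of order $N^{1/5}$. If $p=1$ and $|a|>2$, then $M=O(\log T)$ suffices, so $T$ can be taken of order $N/\log N$. Comparing (6) and (7) proves (b) and (c). ∎

### 3.4 Interval policies imitate every policy

The good policy above attempts inside an interval. This one extra freedom gives a comparison in which neither the horizon nor the channel appears.

**Theorem 5.** There are absolute constants $K$ and $\alpha$ with the following property. For every $a\neq0$, every channel and every policy $\mathcal U$, some interval policy $\mathcal I$ with shared randomness has the same law of the record. For every $n$ and every record $h$ of positive probability, it satisfies
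$$E^{\mathcal I}[(X_n-\hat X_n)^2\mid H_n=h]\le KA_n^\alpha D_n\le2KA_n^\alpha\,E^{\mathcal U}[(X_n-\hat X_n)^2\mid H_n=h].$$

The proof uses a scale $\Delta(f)$ for log-concave densities, constructed in the Appendix. It is comparable to the standard deviation, and multiplying the variable by $a$ multiplies it by $|a|$. Lemma 8 shows that an outcome of probability $\theta$ can be made to shrink $\Delta$ by the factor $\theta$ in mean square, with no constant lost. Lemma 9 controls the noise.

*Proof.* At each step, apply Lemma 8 with the probabilities $\theta_n(0)$ and $\theta_n(1)$ of $\mathcal U$. This preserves the law of the record.

Let $\Delta_n$ be the scale of the posterior given $\mathcal G_n$, with $\Delta_n=0$ after a delivery. With $\epsilon$ from Lemma 9, put $m_n=E[\Delta_n^2\mid H_n]^{\epsilon/2}$. Given $H_{n-1}$, the pair $(R_n,L_n)$ is independent of $\mathcal G_{n-1}$. The two lemmas and Minkowski's inequality in $L^{2/\epsilon}$ therefore give
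$$m_n\le\theta_n^\epsilon\,(|a|^\epsilon m_{n-1}+K).$$
Iterating back to the last delivery,
$$m_n\le K\sum_{n-A_n<k\le n}\Big(|a|^{n-k}\prod_{t=k}^n\theta_t\Big)^\epsilon\le KA_nD_n^{\epsilon/2}.$$
This gives the first inequality with $\alpha=2/\epsilon$. The second is Lemma 1. ∎

**Corollary 6.** Let $|a|>1$, and let all drop probabilities be at most $\bar p<1/a^2$. For $N\ge2$,
$$J_I\le K(a,\bar p)(\log N)^\alpha(J^*+1).$$
By Theorem 4(b), no such bound holds for $J_T$ when $\bar p>0$.

*Proof.* Constants here may depend on $a$ and $\bar p$. Let $m=\lceil K'\log N\rceil$, and let $\tau$ be the first time the age equals $m$. Imitate $\mathcal U$ through time $\tau$, and always attempt afterwards.

The cost through time $\min(\tau,N)$ is at most $Km^\alpha J(\mathcal U)$. Afterwards, the mean squared error obeys $e_{n+1}\le\bar p(a^2e_n+1)$. The remaining cost is thus at most $Km^\alpha J(\mathcal U)+KN\,P(\tau\le N)$.

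By Lemma 1, $P(\tau\le N,\ D_\tau\ge N)\le2J(\mathcal U)/N$. If instead $D_\tau<N$, then the last $m$ steps contain no delivery and satisfy $\prod\theta_t\le\sqrt N|a|^{1-m}$.

Choose $s\in(0,1)$ with $1+\bar p^{1/s}<|a|$. Hölder's inequality gives
$$E[\theta_t^{-s}\mathbf 1\{L_t=0\}\mid H_{t-1}]\le\theta_t(0)^{1-s}+\bar p\,\theta_t(1)^{1-s}\le(1+\bar p^{1/s})^s.$$
By Markov's inequality, a given block of $m$ steps has both properties with probability at most
$$\big(\sqrt N|a|^{1-m}(1+\bar p^{1/s})^m\big)^s.$$
For large $K'$ this is at most $N^{-2}$. A union bound gives $N\,P(\tau\le N)\le2J(\mathcal U)+1$. ∎

## 4. Applications

### 4.1 Energy harvesting channel application

In the battery model of Ward and Martins, attempts are forbidden when the charge is too low. The constructions in Theorems 3, 4(a) and 5 never produce a record that the imitated policy avoids. These results therefore remain valid under such prohibitions.

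Theorem 3 also preserves the law of the battery level and of the energy spent. For $|a|\le1$, threshold rules with shared randomness can thus meet any constraint on that law that some policy meets, at a constant multiple of that policy's error. The constant does not depend on the battery size or on how charge affects reliability.

### 4.2 Operator task shedding

In the operator model, the silent set is a region drawn on a display, and a connected region is preferred. For a scalar target with $|a|\le1$, including a random walk, connected regions cost only a constant factor under every finite-state workload model.

For $|a|>1$, no such guarantee holds uniformly over FSMs. The channels of Theorem 4 are specially constructed, however, and we do not claim this loss for the particular workload chain of Ward and Martins. Theorem 5 suggests a remedy that still draws a single interval: sometimes ask the operator to report when the target is inside it.

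## 5. Conclusion

Threshold policies with history-dependent thresholds are within a constant factor of optimal, uniformly over use-dependent channels and horizons, if and only if $|a|\le1$. For $|a|>2$, their worst-case price is $N^{2+o(1)}$. Two questions remain open: the exact exponent for $1<|a|\le2$, and whether interval policies have a bounded price for unstable plants.

## Appendix A. Log-Concave Functions

Log-concavity is preserved by restriction to an interval, by affine changes of variable, and by convolution (Prékopa, 1973).

**Lemma 7.** Let $f$ be a log-concave probability density with maximum $m$ at $x^*$ and variance $S$. Then $f(x)\le me^{1-m|x-x^*|}$, and $S$, $m^{-2}$ and $\ell(f)^3$ agree up to absolute factors. For an unnormalized $f$, $\ell(f)^3$ is therefore comparable to mass times variance.

*Proof.* Suppose $f(x)=me^{-y}$. Integrating between $x^*$ and $x$ gives $m|x-x^*|\le y/(1-e^{-y})\le1+y$. This is the pointwise bound, and it implies $S\le Km^{-2}$ and $\ell(f)^3\le Km^{-2}$. Conversely, $f\le m$ gives $S\ge1/(12m^2)$ and $\ell(f)\ge m^{-2/3}$. ∎

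Write $g=f^{1/3}$ and use the coordinate $t(x)=\ell(f)^{-1}\int_{-\infty}^xg\in[0,1]$.

**Definition 3.** A *random window of coverage* $\beta\le1/2$ is the set $\{x:t(x)\in[\omega,\omega+\lambda]\}$, where $\lambda=\beta/(1-\beta)$ and $\omega$ is uniform on $[-\lambda,1]$. We retain $\omega$ only if the variable falls in the window.

Every point is covered with probability $\beta$. The inside piece is log-concave with $\ell\le\lambda\ell(f)$. The outside piece, averaged over $\omega$, is $(1-\beta)f$.

**Definition 4.** The *profile* of $f$ is $I(t(x))=g(x)/\max g$, extended continuously to $[0,1]$. Fix a large absolute constant $\Lambda$, and let $\kappa=e^{-\Lambda}$. Define
$$b(f)=\min_{0\le t\le1}\big[\min(t,1-t)^\kappa+1-I(t)\big],\qquad\Psi(f)=\ell(f)e^{\Lambda b(f)}.$$
For a probability density, let $\Delta(f)=\Psi(f)^{3/2}$.

The profile is concave, since $I'$ is proportional to $(\log g)'$. In the coordinate $t$, mass has density proportional to $I^2$. We have $0\le b\le1$, and $b=0$ when the profile is monotone. By Lemma 7, $\Delta$ is comparable to the standard deviation. The functional $\Psi^3$ is homogeneous of degree one in $f$.

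**Lemma 8.** Let $f$ be a log-concave probability density and let $\theta\in[0,1]$. There is a randomized interval rule whose outcomes have probabilities $\theta^{(1)}=\theta$ and $\theta^{(2)}=1-\theta$. The posterior $f'$, given the outcome and the retained numbers, is log-concave, and
$$E[\Delta(f')^2\mid\text{outcome }i]\le(\theta^{(i)})^2\Delta(f)^2.$$

*Proof.* Assume $0<\theta<1$. Call a rule *admissible* if its two unnormalized pieces have expected $\Psi^3$ at most $\theta^3\Psi(f)^3$ and $(1-\theta)^3\Psi(f)^3$. It suffices to find, for every $\theta$, an admissible rule whose first piece has expected mass at least $\theta$. Exchanging the pieces then gives an admissible rule with mass at most $\theta$. A mixture of the two, with the choice retained, proves the lemma.

Write $b=b(f)$. After a reflection, the minimum defining $b$ is attained at some $t_0\le1/2$. Let $t^*$ maximize $I$; minimality forces $t_0\le t^*$. Note that $t_0\le b^{1/\kappa}$ and $I(t_0)\ge1-b$.

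For the restriction of $f$ to $t\in[u,v]$, write $b[u,v]$ for its value of $b$, and let $\psi[u,v]=(v-u)e^{\Lambda b[u,v]}$. This is its $\Psi$ divided by $\ell(f)$.

*Step 1: cuts are subadditive.* Testing the minimum at $\max(t_0,u)$ and at $t_0$, respectively, gives
$$b[u,1]\le\Big(\frac{(t_0-u)_+}{1-u}\Big)^\kappa+1-I(t_0)\le b,\tag{8}$$
$$b[0,u]-b\le b(u^{-\kappa}-1)\le\kappa b\,\frac{1-u}u\qquad(u>t^*).\tag{9}$$
For $u>t^*$, (8) holds because $b[u,1]=0$. We claim that
$$\psi[0,u]+\psi[u,1]\le e^{\Lambda b}.\tag{10}$$
If $u\le t^*$, this follows from (8) and $b[0,u]=0$. If $u>t^*$, it follows from $b[u,1]=0$ and (9), since
$$u\big(e^{\Lambda b[0,u]}-e^{\Lambda b}\big)\le\Lambda e^\Lambda\kappa b(1-u)\le(1-u)(e^{\Lambda b}-1).$$

From now on, let $[0,u]$ have mass $\theta$. If
$$\psi[0,u]\le\theta e^{\Lambda b},\tag{11}$$
move the cut to the right until equality holds. This is possible because $\psi[0,\cdot]$ is continuous. By (10) the resulting cut is admissible, and its first piece has mass at least $\theta$.

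Let $\mu$ and $\mu'$ be the averages of $I^2$ on $[0,u]$ and $[u,1]$. By concavity, the average of $I^2$ on any interval containing $t^*$ is at least $1/3$. Hence
$$u\mu\le\theta\le3u\mu,\qquad u/\theta=u+(1-u)\mu'/\mu.\tag{12}$$
Put $x=1-I(u)$ if $u>t^*$, and $x=0$ otherwise. Then $b[0,u]\le x\le u$.

*Step 2: the case $x>0.9b$.* We show that $\mu'/\mu\le1-x/(5u)$. If $x\ge1/2$, this follows from $\mu\ge1/3$ and $\mu'\le1/4$.

If $x<1/2$, then $b<5/9$. Since $u>0.9b$ and $\kappa$ is small, $t_0/u\le b/100$. By convexity, the average of $1-I$ on $[0,u]$ is at most $t_0/u+\max(b,x)/2\le0.6x$. Thus $\mu\ge(1-0.6x)^2$.

For $t\ge u$, convexity gives $1-I(t)\ge xt/u$. So $\mu'\le(1-x)(1-y)$, where $y=x(1+u)/(2u)\in[x,1]$. Therefore
$$\frac{\mu'}\mu\le\frac{1-y}{1-0.6y}\le1-0.4y\le1-\frac x{5u}.$$
Now (12) gives $u/\theta\le\exp(-x(1-u)/(5u))$. Together with (9) and $\Lambda\kappa\le0.18$, this proves (11).

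*Step 3: the case $x\le0.9b$ and $\mu\ge e^{-\Lambda b/10}$.* Here $\psi[0,u]\le(\theta/\mu)e^{0.9\Lambda b}$, so (11) holds.

*Step 4: the case $x\le0.9b$ and $\mu<e^{-\Lambda b/10}$.* We first show that $\theta$ is very small. If $b\ge1/2$, then (12) gives $\theta\le3e^{-\Lambda/20}$.

If $b<1/2$, use $I\ge1-b$ on $[t_0,u]$. The inequality $t_0\le bu$ would give $\mu\ge(1-b)^3\ge e^{-6b}$, a contradiction. So $t_0>bu$. In particular $b>0$, and
$$\theta\le3t_0/b\le3b^{1/\kappa-1}.\tag{13}$$
In both cases $\Lambda\theta\le b/100$, provided $\Lambda$ is large.

Use the following rule and retain which branch is taken. With probability $q=b/2$, the first piece is $[0,4\theta]$. Otherwise it is a random window of coverage $\beta=\theta/(1-q)$. Its expected mass is at least $\theta$.

An interval of length $\lambda$ has $b[\cdot,\cdot]\le2\lambda$. Indeed, either its profile is monotone or it contains $t^*$, and $I(t)\ge1-2|t-t^*|$ on the longer side of $t^*$. The first piece has length at most $4\theta$, so
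$$E\psi^3\le e^{24\Lambda\theta}\theta^3\big[64q+(1-q)^{-2}(1-\beta)^{-3}\big]\le\theta^3e^{36b}\le\theta^3e^{3\Lambda b}.$$

For the second piece, put $\delta=b-b[4\theta,1]\in[0,1]$. Then
$$e^{-3\Lambda b}E\psi^3=1-\theta-G,\qquad G=q\big(1-(1-4\theta)^3e^{-3\Lambda\delta}\big).$$
Since $1-3\theta\le(1-\theta)^3$, it suffices to show $G\ge2\theta$. If $b\ge1/2$, then $G\ge\frac14\cdot8\theta$. If $b<1/2$, then (8) and (13) give
$$\delta\ge t_0^\kappa-(t_0-2\theta)_+^\kappa\ge\kappa t_0^\kappa\min(1,2\theta/t_0)\ge\tfrac13\kappa b\theta\,t_0^{\kappa-1}\ge\tfrac13\kappa\theta\,b^{2-1/\kappa}.$$
Hence $G\ge b\delta/4\ge\frac1{12}\kappa\,2^{1/\kappa-3}\,\theta\ge2\theta$ for small $\kappa$. The rule is admissible. ∎

**Lemma 9.** Let $\epsilon=\kappa/8$. Every log-concave probability density $f$ satisfies $\Delta(f*\varphi)^\epsilon\le\Delta(f)^\epsilon+K$. The same holds for a point mass, with $\Delta=0$.

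*Proof.* If $\Delta(f)$ is bounded by a constant, the claim follows from Lemma 7. Otherwise, rescale so that $f$ has maximum $1$ at $0$. Then $\ell(f)\ge1$, and the noise has a small standard deviation $s\le K/\Delta$, where $\Delta$ is the original scale. Let $f_s$ be the convolution and $g_s=f_s^{1/3}$.

The total variation of $f$ is $2$, so $\|f_s-f\|_1\le2s$. Both densities are at most $Ke^{-|x|}$. By Hölder's inequality,
$$\|g_s-g\|_1\le\int|f_s-f|^{1/3}\le\|f_s-f\|_1^{1/4}\Big(\int|f_s-f|^{1/9}\Big)^{3/4}\le\tau^2,$$
where $\tau=Ks^{1/8}$, which we may assume is at most $1/4$. In particular, $\ell(f_s)\le(1+\tau^2)\ell(f)$.

Take $t_0\le1/2$ as in Lemma 8, and consider the points with $t\in[t_0,t_0+\tau]$. On this set, concavity gives $g\ge(1-2\tau)I(t_0)$, and the integral of $g$ is at least $\tau$. At one of these points, therefore, $g_s\ge(1-\tau)g$.

Since $g_s\le1$, the profile of $f_s$ at that point is at least $I(t_0)-3\tau$. Its coordinate for $f_s$ is at most $(t_0+\tau+\tau^2)/(1-\tau^2)\le t_0+2\tau$. Thus
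$$b(f_s)\le b(f)+(2\tau)^\kappa+3\tau.$$
In the original units, $\Delta(f*\varphi)\le\Delta(1+K\Delta^{-\epsilon})$. Raising this to the power $\epsilon$ completes the proof. ∎
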